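# Pooling Conditional Independencies Is Undecidable When Each Agent Misses at Most One Variable

Claude

*Autonomous unpublished manuscript*

**Abstract**—Conditional independencies that mention every variable of a problem domain are called *nonembedded*. Their implication problem is solvable in polynomial time, and Wong and Butz used this fact to merge the knowledge of several experts into one dependency structure. In this paper, we show that the restriction to nonembedded statements cannot be relaxed by even one variable. We consider distributions with finite domains of arbitrary size, with zero probabilities allowed. The main result is that it is undecidable whether a set of conditional independencies implies a given nonembedded one, even if *each premise omits at most one variable* and *only eleven variables are ever omitted*. With twelve such variables and a single nonembedded premise, it is also undecidable whether the nonembedded consequences have a *perfect-map*.

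**Index Terms**—Probabilistic networks, conditional independence, multivalued dependencies, implication problem, undecidability, multiagent systems.

## 1 Introduction

A probabilistic network stores a joint distribution compactly by exploiting conditional independencies. When several agents cooperate, each knows some independencies of its own marginal distribution. Taken together, their statements can imply independencies that none of them knows, and the combined network should reflect these too.

Wong and Butz [15] treated this problem for *nonembedded* independencies, which are those available to agents who see every variable. They compute a cover of the pooled statements and test it for conflicts. From a conflict-free cover they build an acyclic hypergraph that displays exactly the nonembedded consequences. They also outline a procedure for agents with different sets of variables [15, Section 5]. It reasons completely within each set and uses the contraction axiom to pass between sets.

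Unrestricted implication of conditional independencies is now known to be undecidable [7], [8]. In those proofs, however, the number of variables that a premise omits grows with the instance. This leaves room for a complete method when the agents see almost the same variables, perhaps at a cost depending on the number of variables they miss.

In this paper, we rule out such a method. Consider twelve agents, one of whom sees every variable while each of the others misses exactly one. No algorithm decides which nonembedded independencies follow from their statements (Theorem 1). With one more agent, no algorithm decides whether these consequences have a perfect-map (Theorem 2). In both results the number of variables and the sizes of their finite domains are unbounded, and probabilities may vanish. The bound of one missing variable per agent is optimal. We do not claim that the number of agents is.

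Section 2 fixes the notation, and Section 3 reviews earlier work. The main construction is given in Section 4. Section 5 draws the consequences for dependency structures, and Section 6 concludes.

## 2 Basic Notions

### 2.1 Relations and Distributions

All sets of variables and all domains are finite. Juxtaposition denotes union, and $t[X]$ is the restriction of a tuple $t$ to $X$. Let $X,Y,Z$ be disjoint sets of variables.

A relation satisfies the *multivalued dependency* (MVD) $X\twoheadrightarrow Y\mid Z$ if, whenever two of its tuples $t,t'$ agree on $X$, one of its tuples agrees with $t$ on $XY$ and with $t'$ on $Z$. Call the tuples with a common $X$-value a *class*. The MVD says that the $(Y,Z)$-values in each class form a Cartesian product.

A distribution satisfies the *generalized multivalued dependency* (GMVD) $X\Rightarrow\Rightarrow Y\mid Z$ if $Y$ and $Z$ are independent given $X$. We specify distributions by unnormalized weights. We write $G\models\sigma$ if every distribution satisfying the GMVDs in $G$ satisfies $\sigma$.

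The sets $Y$ and $Z$ are the *sides* of a dependency. It *omits* the variables outside $XYZ$, and it is *nonembedded* (saturated) if it omits none. Once the set of all variables is fixed, $X$ need not be displayed:

- $\langle Y\mid Z\rangle$ is the nonembedded GMVD with sides $Y,Z$;
- $\langle Y\mid Z\rangle_h$ is the GMVD with these sides that omits only $h$;
- $[Y\mid Z]_h$ is the MVD with these sides that omits only $h$.

We use the semigraphoid axioms and three standard facts.

**(F1)** If a distribution satisfies a GMVD, its support satisfies the corresponding MVD.

**(F2)** If a nonempty relation satisfies a nonembedded MVD, the uniform distribution on it satisfies the corresponding GMVD.

**(F3)** For a variable $w$, the GMVD $\langle w\mid S\rangle$ holds if and only if the conditional distribution of $w$ is the same at any two values of the remaining variables that have positive probability and agree outside $S$.

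### 2.2 Hypergraphs

A hypergraph *generates* $\langle Y\mid Z\rangle$ if no hyperedge meets both $Y$ and $Z$. This is equivalent to the definition by components in [15, Section 4.5]. It is a *perfect-map* of the nonembedded consequences of $G$ if it generates exactly the nonembedded GMVDs implied by $G$.

### 2.3 Finite Quotients of Groups

Our source of undecidability is a theorem of Slobodskoi [12], in the form given by Bridson and Wilton [2, Theorem 2.1].

**Slobodskoi's Theorem.** *There is a finitely presented group $\Gamma$ for which no algorithm decides whether a given word in the generators has trivial image in every finite quotient of $\Gamma$.*

We fix such a presentation and denote its set of generators by $A$.

## 3 Related Research

Nonembedded GMVDs obey the same implications as nonembedded MVDs [4], [15], so Beeri's polynomial-time algorithm [1] applies to them. Gyssens, Niepert, and Van Gucht [5] proved that the semigraphoid axioms remain complete for arbitrary conclusions, provided that the premises are nonembedded. Our result concerns the opposite relaxation, in which the conclusion stays nonembedded and a premise may omit one variable.

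Studený [13] showed that general conditional independence has no finite complete characterization. Herrmann [6] proved that implication of embedded MVDs is undecidable. Li [8] and Kühne and Yashfe [7] proved the same for GMVDs, and a recent preprint treats unconditional information inequalities [16]. The closest multiagent result is Li's theorem that the joint consequences of two Bayesian networks are undecidable [9]. None of these results bounds the number of variables omitted by a premise. For instance, [8] asserts the marginal independence of three variables out of arbitrarily many.

Three known ideas enter our proof. First, statements of the form $\langle w\mid S\rangle$ are governed by the connected components of the support, as in work on the intersection axiom [3], [11]. Second, our control graph encodes Mihailova's subgroup of a product of two free groups [10]. Third, we use an inference that is valid for relations but not for distributions. To the best of our recollection, it comes from Studený's comparison of the two settings [13].

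**Example 1.** On four variables $Y,Z,r,s$, consider

$$\langle Y\mid Z\rangle_r,\qquad \langle Y\mid Z\rangle_s,\qquad \langle r\mid s\rangle .$$

These GMVDs force the support to satisfy $rs\twoheadrightarrow Y\mid Z$, but they do not imply $\langle Y\mid Z\rangle$. For a counterexample, give weight 2 to the tuples $0000,1000,0100$ and weight 1 to $1100,1110,1101,1111$.

We develop this pattern into a way of imposing MVDs on a support while leaving the probabilities on that support free.

## 4 Constructing an Undecidable Family of Independencies

We first translate a connectivity problem for relations into GMVD implication. We then encode the word problem of Section 2.3 in that connectivity problem. The propositions of this section are proved in the Appendix.

### 4.1 Linking Systems

A *linking system* consists of:

1. a set $M$ of variables, with subsets $H$ and $D$;
2. a set $\Theta$ of MVDs over $M$, each of the form $[Y\mid Z]_h$ with $h\in H$;
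3. a family of subsets of $M$, called *moves*.

Two tuples of a relation are *adjacent* if they agree outside some move. They are *linked* if a chain of adjacent tuples of the relation joins them. The system is *valid* if, in every finite relation satisfying $\Theta$, any two tuples that agree outside $D$ are linked.

Introduce a variable $w$ and *auxiliary* variables $s$ and $r_h$ for $h\in H$. Let $\mathcal N$ consist of $M$ and these new variables. Let $G$ be the following set of GMVDs over $\mathcal N$:

$$\begin{aligned}
\text{(G1)}\quad&\langle Yhw\mid Z\rangle_{r_h}&&\text{for each }[Y\mid Z]_h\in\Theta,\\
\text{(G2)}\quad&\langle Yhw\mid Z\rangle_{s}&&\text{for each }[Y\mid Z]_h\in\Theta,\\
\text{(G3)}\quad&\langle r_h\mid s\rangle_h&&\text{for each }h\in H,\\
\text{(G4)}\quad&\langle w\mid S\rangle&&\text{for each move }S.
\end{aligned}$$

Each omits at most one variable, and at most $2|H|+1$ variables are omitted altogether.

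**Proposition 1.** *The linking system is valid if and only if $G\models\langle w\mid D\rangle$.*

### 4.2 Addressing Many States

We must represent arbitrarily many control states while keeping $H$ bounded. We do so by mixing the values of two given tuples according to suitable patterns.

Take *points* $c_0,e_1,e_2$ and $c_i,d_i$ for $1\le i\le m$. For $i>2$, let $e_i$ denote $e_1$ if $i$ is odd and $e_2$ if $i$ is even. The sets

$$\Sigma_i=\{c_{i-1},e_i,c_i,d_i\},\qquad 1\le i\le m,$$

are called *squares*. A *block* is a square, or a pair of points contained in no square. Two squares share at most one point, so any two distinct points lie in exactly one block.

A *cut* is a map $\beta$ from the points to $\{0,1\}$ such that $\beta(c_0)=0$ and, for every $i$, the pair $(\beta(c_i),\beta(d_i))$ is a rearrangement of $(\beta(c_{i-1}),\beta(e_i))$. Let $D$ be the set of all cuts, and put

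$$D(p,q)=\{\beta\in D\mid \beta(p)\ne\beta(q)\}.$$

By definition, $D(c_{i-1},e_i)$ is the disjoint union of $D(c_{i-1},c_i)$ and $D(c_{i-1},d_i)$. Every other cut is constant on $\Sigma_i$.

**Proposition 2.** *If $p\ne q$ and $D(p,q)\subseteq D(p',q')$, then $p'\ne q'$ and the points $p,q,p',q'$ lie in one block.*

We shall use the cuts as variables. Proposition 2 then allows a dependency or a move to act on one block without connecting any other points.

### 4.3 The Linking System of a Word

Let $\omega$ be a word in the generators of $\Gamma$ and their inverses. Add a letter $y$, let $F$ be the free group on $A\cup\{y\}$, and put $\Delta=A\cup\{y,1\}$.

The *control graph* has arcs labeled by pairs in $\Delta\times\Delta$. It consists of the following paths, which are disjoint except for a vertex $\mathsf{hub}$:

- a loop at $\mathsf{hub}$ labeled $(x,x)$, for each $x\in A$;
- a closed path at $\mathsf{hub}$ spelling $(\rho,1)$, for each relator $\rho$;
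- a path from a vertex $\mathsf{in}$ to $\mathsf{hub}$ spelling $(y,1)(1,y)$;
- a path from a vertex $\mathsf{out}$ to $\mathsf{hub}$ spelling $(y,1)(1,y)(\omega,1)$.

Words are spelled one letter per arc, and an inverse letter is an arc directed against the path. Give every vertex the label $(1,1)$. Both vertices and arcs are called *states*.

Choose $m$ large enough to identify the states with points as follows. An arc labeled $(y,1)$ is a point $d_i$ with $i$ odd. An arc labeled $(1,y)$ is a point $d_i$ with $i$ even. Every other state is a point $c_i$. The indices used are at least 2, and those of distinct states differ by at least 2. Consequently,

$$\text{no square contains two states, or a state together with }c_0. \tag{1}$$

Let $H=\{a_1,b_1,a_2,b_2,n\}$ consist of five new variables, and let $M=D\cup H$. For $j\in\{1,2\}$, write $j'=3-j$. The set $\Theta$ consists of the following MVDs, for both values of $j$:

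$$\begin{aligned}
\text{(M1)}\quad&[\,D(c_0,e_j)\mid D-D(c_0,e_j)\,]_{b_j};\\
\text{(M2)}\quad&[\,D(c_{i-1},c_i)\mid D(c_{i-1},d_i)\,b_1b_2\,]_n,\quad 1\le i\le m;\\
\text{(M3)}\quad&[\,D(p,q)\,n\,a_{j'}b_{j'}\mid a_j\,]_{b_j}\ \text{ and }\ [\,D(p,q)\,n\,a_{j'}b_{j'}\mid b_j\,]_{a_j};\\
\text{(M4)}\quad&[\,D(p,q)\,a_{j'}b_{j'}\mid a_jb_j\,]_n .
\end{aligned}$$

In (M3), $p$ and $q$ range over all states. In (M4), they range over states, possibly equal, whose labels agree in coordinate $j$. The moves are:

$$\begin{aligned}
\text{(S1)}\quad&D(p,k)\,n\,b_1b_2\ \text{ and }\ D(k,q)\,n\,a_1a_2,\ \text{ for each arc }k\text{ from }p\text{ to }q;\\
\text{(S2)}\quad&D(c_0,\mathsf{in})\,n\ \text{ and }\ D(\mathsf{out},e_1)\,n\,b_1;\\
\text{(S3)}\quad&(D-D(c_0,e_1))\,b_1 .
\end{aligned}$$

Call this linking system $L_\omega$. Informally, (M1) and (M2) produce a tuple for every state. Then (M3) and (M4) create two independent registers, in which $b_j$ behaves like $a_j$ multiplied by coordinate $j$ of the current label. The moves (S1) traverse an arc by holding first $a_1a_2$ and then $b_1b_2$ fixed.

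**Proposition 3.** *If $\omega$ is trivial in every finite quotient of $\Gamma$, then $L_\omega$ is valid.*

**Proposition 4.** *If $\omega$ is nontrivial in some finite quotient of $\Gamma$, then $L_\omega$ is not valid.*

### 4.4 The Implication Problem

The four propositions combine to give the main result.

**Theorem 1.** *Over distributions with finite domains, it is undecidable whether a finite set $G$ of GMVDs implies a given nonembedded GMVD. This holds even if every member of $G$ omits at most one variable and at most eleven variables are omitted altogether.*

**Proof.** Given $\omega$, compute $L_\omega$ and let $G_\omega$ be the associated set (G1)–(G4). Each member omits at most one variable. Since $|H|=5$, at most eleven variables are omitted. By Propositions 1, 3, and 4,

$$G_\omega\models\langle w\mid D\rangle\iff \omega\text{ is trivial in every finite quotient of }\Gamma. \tag{2}$$

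The right side is undecidable by Slobodskoi's Theorem. □

Grouping the premises by the variable they omit gives the twelve agents of Section 1. Each supplies only statements that are nonembedded over its own variables.

## 5 Dependency Structures from a Mixture of Independencies

Theorem 1 shows that no effective supply of further axioms makes the procedure of [15, Section 5] complete.

**Corollary 1.** *No sound inference system with a recursively enumerable set of derivations derives all nonembedded consequences of the premise sets in Theorem 1.*

**Proof.** For fixed domain sizes, the existence of a counterexample is a sentence about the real field, and is therefore decidable [14]. Hence the false implications are recursively enumerable. Such an inference system would enumerate the true ones, contradicting Theorem 1. □

One might settle for detecting whether the pooled information admits an exact dependency structure at all. This is also impossible.

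**Theorem 2.** *Over distributions with finite domains, it is undecidable whether the nonembedded consequences of a finite set of GMVDs have a perfect-map. This holds even if exactly one premise is nonembedded, every other premise omits exactly one variable, and at most twelve variables are omitted altogether. It holds whether or not the perfect-map is required to be acyclic.*

**Proof.** Add a variable $z$ to $\mathcal N$, obtaining $\mathcal N'$. Form $G'$ from $G_\omega$ as follows. Add $z$ to the first side of every statement (G1)–(G3). Keep the statements (G4), which now read $\langle w\mid S\rangle_z$. Finally, add $\langle z\mid D\rangle$. The set $G'$ has the required form. The $\mathcal N$-marginal of any model of $G'$ satisfies $G_\omega$. Conversely, any model of $G_\omega$ becomes a model of $G'$ when $z$ is made constant.

For nonempty $U\subseteq\mathcal N'$, consider the distribution in which the variables in $U$ are uniform bits subject to having even sum, and all other variables are constant. It satisfies every GMVD that omits a member of $U$. It satisfies any other GMVD exactly when one side is disjoint from $U$. Hence it satisfies $G'$ both for $U=\mathcal N'-D$ and for $U=\mathcal N'-\{w,z\}$. Therefore every nonembedded consequence of $G'$ with nonempty sides has one side contained in $D$ and the other contained in $\{w,z\}$.

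Suppose that $G_\omega\models\langle w\mid D\rangle$. Then $G'$ implies $\langle w\mid D\rangle_z$. Contraction with $\langle z\mid D\rangle$ gives $\langle wz\mid D\rangle$, and weak union gives every statement just described. Thus the acyclic hypergraph

$$\{\,\mathcal N'-D,\ \mathcal N'-\{w,z\}\,\}$$

is a perfect-map.

Suppose instead that $G_\omega\not\models\langle w\mid D\rangle$. Then $G'\not\models\langle wz\mid D\rangle$. We claim that every cut $\beta$ belongs to some move. If $\beta(e_1)=0$, it belongs to (S3). Otherwise it separates two consecutive members of the sequence

$$c_0,\ \mathsf{in},\ \ldots,\ \mathsf{hub},\ \ldots,\ \mathsf{out},\ e_1$$

that follows the vertices and arcs of the control graph. It then belongs to a move (S1) or (S2).

By weak union, $G'$ now implies $\langle w\mid\beta\rangle_z$ and $\langle z\mid\beta\rangle$ for every $\beta\in D$. By contraction it implies $\langle wz\mid\beta\rangle$. A perfect-map could therefore have no hyperedge meeting both $\{w,z\}$ and $D$. It would generate $\langle wz\mid D\rangle$, which is not implied. So no hypergraph is a perfect-map.

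The theorem follows from (2). □

## 6 Conclusion

The method of Wong and Butz rests on complete reasoning about statements that share one set of variables. We have shown that completeness is unattainable once agents may miss a single variable, even with a fixed number of agents. For arbitrary finite distributions, twelve agents make the nonembedded consequences undecidable, and thirteen do the same for the existence of a perfect-map.

We have not determined the least number of agents for which this happens. Our counterexamples also use zero probabilities, so the proof does not cover strictly positive distributions.

## Appendix: Proofs of Propositions

### Proof of Proposition 1

*Suppose that the system is valid.* Let $\phi$ satisfy $G$, and fix a value $o$ of the auxiliary variables that has positive probability. Let $T$ be the set of $M$-tuples that have positive probability together with $o$.

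We show that $T$ satisfies each $[Y\mid Z]_h\in\Theta$. Put $X=M-YZh$ and take two tuples of $T$ that agree on $X$. Extend them to tuples $t,t'$ in the support of $\phi$ with auxiliary value $o$. By (F1), the statements (G1) and (G2) each give a support tuple agreeing with $t$ on $XYhw$ and with $t'$ on $Z$. The first agrees with $o$ except possibly at $r_h$. The second agrees with $o$ except possibly at $s$.

Apply (G3) to these two tuples, taking $s$ from the first and $r_h$ from the second. The resulting tuple has auxiliary value $o$, agrees with $t$ on $XY$, and agrees with $t'$ on $Z$. So $T$ satisfies the MVD.

By (G4) and (F3), the conditional distribution of $w$ given $o$ and a tuple of $T$ is the same at adjacent tuples. By validity, it is the same at tuples that agree outside $D$. Since $o$ was arbitrary, $\phi$ satisfies $\langle w\mid D\rangle$.

*Suppose that the system is not valid.* Let $T$ satisfy $\Theta$ and contain two tuples that agree outside $D$ but are not linked. Let $K$ be the set of tuples linked to the first. Give $w$ the domain $\{0,1\}$, and let $P$ be the Cartesian product of the domains of $Mw$. For $t\in P$, put

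$$\psi(t)=\begin{cases}0&\text{if }t[M]\notin T,\\ 1/2&\text{if }t[M]\in K\text{ and }t[w]=1,\\ 1/4&\text{otherwise.}\end{cases}$$

Over $Mw$, the weights $\psi$ satisfy $\langle w\mid S\rangle$ for every move $S$ and violate $\langle w\mid D\rangle$, by (F3).

For $h\in H$, let $\psi_h(t)$ be the sum of $\psi$ over the tuples that agree with $t$ outside $h$. Put

$$P_h=\{t\in P\mid\psi_h(t)>0\}=\{t\in P\mid t[M-h]\in T[M-h]\}.$$

If $[Y\mid Z]_h\in\Theta$, then $P_h$ satisfies the nonembedded MVD with sides $Yhw$ and $Z$.

Give each auxiliary variable the domain $P\cup\{0\}$. Define $\phi$ by the following table, in which $h$ ranges over $H$. Auxiliary variables not shown are zero, and tuples not listed have weight zero.

| $Mw$-part | Nonzero auxiliary values | Weight |
|---|---|---|
| $t\in P$ | none | $\psi(t)$ |
| $t\in P_h$ | $r_h=t$ | $1-\psi(t)$ |
| $t\in P$ | $s=t$ | $1-\psi(t)$ |
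| $t\in P_h$ | $r_h=t$ and $s=t'$, where $t'\in P$ agrees with $t$ outside $h$ | $(1-\psi(t))(1-\psi(t'))/\psi_h(t)$ |

We check the four groups of premises.

**(G1).** Fix all auxiliary variables except $r_h$. If some other $r_{h'}$ is nonzero, the $Mw$-part is constant. Otherwise, if $s\ne0$, that part is constant outside $h$, so $Z$ is constant. If all the fixed values are zero, summing out $r_h$ leaves weight 1 on $P_h$ and 0 elsewhere, and (F2) applies.

**(G2).** Fix all the $r_h$. If one is nonzero, the $Mw$-part is constant. Otherwise, summing out $s$ leaves weight 1 on all of $P$.

**(G3).** Fix $Mw-h$ and all $r_{h'}$ with $h'\ne h$. If one of these $r_{h'}$ is nonzero, or the fixed value of $Mw-h$ does not extend to $P_h$, then $r_h$ is constantly zero. Otherwise, $r_h$ and $s$ each range over $0$ and the extensions $t\in P$ of the fixed value. Put $\kappa(t)=1-\psi(t)$, and let $\kappa(0)$ be the common value $\psi_h(t)$. After $h$ is summed out, the weight of $(r_h,s)$ is $\kappa(r_h)\kappa(s)/\kappa(0)$, which factorizes.

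**(G4).** Fix all auxiliary variables. If one is nonzero, the $Mw$-part is constant. Otherwise its weights are $\psi$.

Thus $\phi$ satisfies $G$. The last case also shows that it violates $\langle w\mid D\rangle$. □

### Proof of Proposition 2

We use induction on $m$. For $m=0$, the sets $D(c_0,e_1)$, $D(c_0,e_2)$, and $D(e_1,e_2)$ are nonempty and pairwise incomparable.

For the inductive step, write $c=c_{m-1}$, $e=e_m$, and $\Sigma=\Sigma_m$. Call $c_m,d_m$ *new* and the other points *old*. Let $B(\cdot,\cdot)$ denote the block through two distinct old points before $\Sigma$ is added. Then $B(c,e)=\{c,e\}$, and all other old blocks remain blocks.

Let $\pi_1$ and $\pi_2$ fix the old points and send $(c_m,d_m)$ to $(c,e)$ and $(e,c)$, respectively. The cuts are exactly the maps $\beta\circ\pi_l$, where $\beta$ is an old cut and $l\in\{1,2\}$. The assumed inclusion therefore passes through each $\pi_l$. By induction, whenever $\pi_lp\ne\pi_lq$, we have

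$$\pi_lp'\ne\pi_lq'\quad\text{and}\quad B(\pi_lp,\pi_lq)=B(\pi_lp',\pi_lq'). \tag{3}$$

**Case 1: $p,q\in\Sigma$.** Some $\pi_l$ maps $\{p,q\}$ onto $\{c,e\}$. By (3), it also maps $\{p',q'\}$ onto $\{c,e\}$. So $p'$ and $q'$ are distinct points of $\Sigma$.

**Case 2: one of them, say $q$, lies outside $\Sigma$.** Then (3) holds for both values of $l$. In particular, $p'\ne q'$. The blocks in (3) contain $q$, so $p'$ and $q'$ do not both lie in $\Sigma$. Say $q'\notin\Sigma$.

For any point $v\notin\Sigma$, the blocks $B(c,v)$ and $B(e,v)$ are distinct and meet only in $v$. Hence the blocks in (3) for $l=1$ and $l=2$ coincide exactly when $p$ is old, and also exactly when $p'$ is old. If both are old, (3) proves the claim. If both are new, the two blocks meet only in $q$ and only in $q'$, so $q=q'$. Then (3) forces $\pi_1p=\pi_1p'$, and so $p=p'$. □

### Proof of Proposition 3

Let $T$ be a finite relation satisfying $\Theta$, and let $t,t'\in T$ agree outside $D$. Say that a tuple is *at* the point $p$ if its entry in each column $\beta\in D$ is $t[\beta]$ when $\beta(p)=0$ and $t'[\beta]$ when $\beta(p)=1$. Thus $t$ is at $c_0$. Tuples at $p$ and at $q$ agree on $D-D(p,q)$.

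**Step 1: Every point is occupied.** Applying (M1) to $t'$ and $t$ gives a tuple $t_j$ at $e_j$ that agrees with $t$ on $H-b_j$.

Suppose that a tuple at $c_{i-1}$ agrees with $t$ on $a_1b_1a_2b_2$. Apply (M2) to this tuple and the tuple $t_j$ at $e_i$, in both orders. This gives a tuple at $c_i$ that again agrees with $t$ on $a_1b_1a_2b_2$, and a tuple at $d_i$. By induction, such tuples exist for all $i$.

**Step 2: The registers.** For a state $p$, let $R_p^j$ be the nonempty set of values of $(a_j,b_j)$ among the tuples at $p$. By (M4) with $q=p$, every element of $R_p^1\times R_p^2$ occurs in a tuple at $p$.

By (M4) in general, $R_p^j$ depends only on coordinate $j$ of the label of $p$. If that coordinate is $x$, write $R^j_x$ for this set. Every $x\in\Delta$ occurs in each coordinate. By (M3), for fixed $j$, all the sets $R_x^j$ have the same projection onto $a_j$ and the same projection onto $b_j$.

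Take two copies of $F$, and join $g$ in the first to $gx$ in the second for every $x\in\Delta$. This graph is a tree, since contracting the edges with $x=1$ gives the Cayley tree of $F$. Assign the value $t[a_jb_j]$ to the ends of the edge $(1,1)$. This value lies in $R_1^j$, by Step 1 applied to $\mathsf{in}$. Because the projections are equal, the assignment extends outward one edge at a time. We obtain maps $\alpha_j,\gamma_j$ on $F$ with

$$(\alpha_j(1),\gamma_j(1))=t[a_jb_j],\qquad (\alpha_j(g),\gamma_j(gx))\in R_x^j\quad(g\in F,\ x\in\Delta).$$

**Step 3: Following the control graph.** For a state $p$ labeled $(x_1,x_2)$ and $g_1,g_2\in F$, choose a tuple $\tau(p,g_1,g_2)\in T$ at $p$ with

$$a_j=\alpha_j(g_j),\qquad b_j=\gamma_j(g_jx_j)\qquad(j=1,2).$$

Make the choice depend only on $p$ and these four values. If $k$ is an arc from $p$ to $q$ labeled $(x_1,x_2)$, then consecutive members of

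$$\tau(p,g_1,g_2),\quad \tau(k,g_1,g_2),\quad \tau(q,g_1x_1,g_2x_2)$$

are adjacent by (S1). By (S2), $t$ is adjacent to $\tau(\mathsf{in},1,1)$, and $\tau(\mathsf{out},1,1)$ is adjacent to $t_1$. By (S3), $t_1$ is adjacent to $t'$.

Let $F(A)$ be the free group on $A$. For $g_1,g_2\in F(A)$, let $\lambda(g_1,g_2)$ be the set of tuples linked to $\tau(\mathsf{hub},yg_1,yg_2)$. The paths from $\mathsf{in}$ and $\mathsf{out}$ show that

$$t\in\lambda(1,1),\qquad t'\in\lambda(\omega,1).$$

The closed paths show that, for all $x\in F(A)$ and all relators $\rho$,

$$\lambda(g_1x,g_2x)=\lambda(g_1,g_2),\qquad \lambda(g_1\rho,g_2)=\lambda(g_1,g_2). \tag{4}$$

**Step 4: A finite quotient.** Call the function $\lambda(g,\cdot)$ the *row* of $g$. It depends only on $\alpha_1(yg)$ and $\gamma_1(yg)$, so there are finitely many rows.

By the first identity in (4), the row of $gx$ is determined by $x$ and the row of $g$. Hence $F(A)$ acts on the rows. By the second identity, every relator acts trivially. We thus have an action of $\Gamma$ on a finite set, in which $\omega$ acts trivially by hypothesis. Therefore $\lambda(\omega,1)=\lambda(1,1)$, and $t$ is linked to $t'$. □

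### Proof of Proposition 4

Let $Q$ be a finite quotient of $\Gamma$ in which $\omega$ is nontrivial, and put $\Omega=Q\cup\{*\}$. Let $F$ act on $\Omega$ from the right as follows. A generator in $A$ fixes $*$ and acts on $Q$ by right multiplication. The letter $y$ exchanges $*$ with the identity $1_Q$ and fixes everything else.

**Step 1: The relation.** We define a relation $T^+$ by giving each point $p$ one or more tuples. All tuples of $p$ have the entry $\beta(p)$ in column $\beta$. They have $n=*$ if $p\in\{c_0,e_1,e_2\}$, and $n=p$ otherwise.

- A state labeled $(x_1,x_2)$ has one tuple for each $(a_1,a_2)\in\Omega^2$, with $b_j=a_j\cdot x_j$.
- Any other point $p$ has a single tuple, with $a_1=a_2=*$. In it, $b_j=1_Q$ if $p=e_j$, or if $p=d_i$ with $i\equiv j\pmod 2$. Otherwise $b_j=*$.

A tuple of $T^+$ is determined by its point together with either $a_1a_2$ or $b_1b_2$. Every point has exactly one tuple with $a_1=a_2=*$, called its *base tuple*. By the placement of the states, the rule for $b_j$ in the second item holds for all base tuples. Let $t,t_1,t_2$ be the base tuples of $c_0,e_1,e_2$.

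The *mirror image* $\bar u$ of a tuple $u$ is obtained by complementing every entry in $D$ and replacing every value other than $*$ in the columns $H$ by a primed copy. Let $T^-$ be the set of mirror images, and put $T=T^+\cup T^-$. The tuples $t$ and $\bar t$ agree outside $D$.

The zero cut belongs to no set $D(p,q)$, and its column distinguishes $T^+$ from $T^-$. Mirroring only renames values within columns. It therefore suffices to examine (M2)–(M4), (S1), and (S2) within $T^+$.

**Step 2: $T$ satisfies $\Theta$.**

**(M1).** In a class with $n\ne*$, the $D$-part is constant. Of the six tuples with $n=*$, the tuples $t_{j'}$ and $\bar t_{j'}$ are alone in their classes, because of their entries in $b_{j'}$. The other four are $t,\bar t,t_j,\bar t_j$. They realize all four ways of filling each side entirely with zeros or entirely with ones.

**(M2).** Distinct tuples in one class have the same $a_1a_2$, so they belong to distinct points. By Proposition 2, both points lie in $\Sigma_i$. By (1), at least one is not a state, so $a_1=a_2=*$. Thus the only class with more than one tuple consists of the four base tuples of $\Sigma_i$. With $n$ omitted, those of $c_i$ and $d_i$ arise from those of $c_{i-1}$ and $e_i$ by exchanging the entries on one side. So this class is a product.

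**(M3) and (M4).** By (1) and Proposition 2, a class consists of all tuples of one point, or of all tuples of $p$ and $q$. A point that is not a state has only one tuple. At a state, whatever the value of $a_{j'}b_{j'}$, the pair $(a_j,b_j)$ ranges over the graph of the permutation $x_j$ of $\Omega$. Both projections of this graph are $\Omega$, which gives (M3). In (M4), the graph is the same for $p$ and $q$.

**Step 3: $t$ and $\bar t$ are not linked.** Let $K_{\mathsf{hub}}=\{(v,v)\mid v\in Q\}$. Each pair $(x,x)$ with $x\in A$, and each pair $(\rho,1)$, maps this set onto itself. Transporting it along the paths therefore defines a set $K_p\subseteq\Omega^2$ for every state $p$, such that

$$K_k=K_p,\qquad K_q=K_p\cdot(x_1,x_2) \tag{5}$$

for each arc $k$ from $p$ to $q$ labeled $(x_1,x_2)$. The paths from $\mathsf{in}$ and $\mathsf{out}$ carry $(*,*)$ to $(1_Q,1_Q)$ and $(1_Q\cdot\omega,1_Q)$, respectively. Hence

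$$(*,*)\in K_{\mathsf{in}},\qquad (*,*)\notin K_{\mathsf{out}}. \tag{6}$$

Let $K^+$ consist of $t$ and the tuples of states $p$ with $(a_1,a_2)\in K_p$. We check that no move (S1) or (S2) joins $K^+$ to $T^+-K^+$. Each such move fixes $a_1a_2$ or $b_1b_2$. Distinct tuples that it joins therefore belong to distinct points, and by Proposition 2 these lie in the block named by the move.

- For (S1), the block is $\{p,k\}$ or $\{k,q\}$ by (1). Membership in $K^+$ is preserved by (5).
- The first move (S2) joins only $t$ and the base tuple of $\mathsf{in}$. Both lie in $K^+$ by (6).
- For the second move (S2), the block through $\mathsf{out}$ and $e_1$ contains neither $c_0$ nor a second state. The move joins only base tuples of this block, and by (6) none of them lies in $K^+$.

It follows that

$$K=K^+\cup\{\bar u\mid u\in T^+-K^+\}$$

is closed under (S1) and (S2).

The move (S3) fixes $n$, $a_1$, $a_2$, and $b_2$, so it can join distinct tuples only among $t,\bar t,t_1,\bar t_1$. It also fixes $D(c_0,e_1)$, so it joins exactly the pairs $\{t,\bar t_1\}$ and $\{t_1,\bar t\}$. The first pair lies inside $K$ and the second outside it.

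Thus $K$ is closed under adjacency, contains $t$, and does not contain $\bar t$. The system is not valid. □
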